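\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\new}[1]{{\em #1}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\rmaxb}{\overline{\R}_{\max}}
\newcommand{\ld}[1]{{}^{-}#1}
\newcommand{\rd}[1]{#1^{-}}
\newcommand{\br}[2]{\langle #1\mid #2\rangle}
\newcommand{\set}[2]{\{#1\mid #2\}}
\newcommand{\lres}{\backslash}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Unit Balls and Separation in Idempotent Semimodules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the geometric Hahn-Banach theorem of Cohen,
Gaubert and Quadrat for complete idempotent semimodules, in its original
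generality and with the same separating pair. We use a single lemma:
over a reflexive semiring, a homogeneous map is determined by its unit
ball. Applied to one variable of the bracket, the lemma shows that every
vector is closed. Applied to the other variable, it separates a point
from a subsemimodule. We also recover from it the representation and
extension theorems for linear forms.
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with separating a point from a subsemimodule
when the addition of scalars is idempotent.

The example to keep in mind is the \new{completed max-plus semiring}
$\rmaxb=\R\cup\{\pm\infty\}$, in which $\max$ serves as the sum, $+$
serves as the product, and $-\infty$ is absorbing. A hyperplane of
$\rmaxb^n$ is the set on which two linear forms $\max_i(y_i+u_i)$ and
$\max_i(z_i+u_i)$ agree.

Separation by such hyperplanes goes back to \citet{Z77} and
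\citet{SS92}. \citet*{CGQ} established it for an arbitrary predual pair
$(Y,X)$ over a reflexive semiring, commutative or not, provided that $Y$
separates the points of $X$ (the definitions are recalled in
\S\ref{sec-prelim}). For a complete subsemimodule $V\subset X$ and a
point $x\notin V$, they obtain $y,z\in Y$ such that
\begin{equation}\label{e-intro}
\br{y}{v}=\br{z}{v}\quad\text{for all }v\in V,
\qquad\text{whereas}\qquad \br{y}{x}\neq\br{z}{x}\;.
\end{equation}
Here $y$ and $z$ are the conjugates of $x$ and of $P_V(x)$, the greatest
element of $V$ below $x$. This is their Corollary~35. Their Theorem~34
assumes only one-sided reflexivity, but requires the vectors involved to
be closed.

We prove both statements from the definitions (Theorem~\ref{t-hb} and
Corollary~\ref{c-hb} below). The idea is that two linear forms are equal
as soon as they have the same unit ball (Lemma~\ref{l-gauge}). The unit
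balls of $y$ and $z$ are
\[
\set{u\in X}{u\leq x}\qquad\text{and}\qquad\set{u\in X}{u\leq P_V(x)}\;.
\]
These two sets have the same intersection with $V$, and only the first
one contains $x$. This gives~\eqref{e-intro}. To identify the two balls,
we need to know that the vectors of $X$ are closed, and this is the same
lemma again, applied on $Y$ instead of $V$.

The proof of \citet{CGQ} is the only earlier one that we know in this
generality. It first obtains a nonlinear separation theorem from a
formula for $P_V$ (their Theorem~5, Proposition~6 and Theorem~8), and
then linearizes it by residuation calculus (Proposition~27). To prove
that all vectors are closed (Proposition~32), it constructs the opposite
semimodule $X^{\mathrm{op}}$ (\S2.3), shows that the closed vectors form
a complete subsemimodule of it (Propositions~25 and~28), and applies a
second, dual, separation theorem (Theorem~13). The proof below needs no
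projector formula, no opposite semimodule and no auxiliary separation
theorem. The largest saving is in the closedness statement, for which
half of the reflexivity assumption turns out to be enough.

Among later works, \citet[\S2.2]{CGQS} present the same linearization
over completed semifields, and \citet{GK09} take Propositions~27 and~32
of \citet{CGQ} as an input. For row and column spaces of finite matrices,
property~\eqref{e-intro} was proved by \citet[\S4]{HK12} in the tropical
case, and by \citet[Th.~6.6]{WJK13} over anti-involutive semirings. These
two works need no completeness, but they use coordinates and do not cover
general predual pairs.

The idea behind Lemma~\ref{l-gauge} is classical: it is the recovery of a
norm from its unit ball by Minkowski's gauge. Its max-plus version occurs
in the study of topical functions and downward sets \citep{RS01,MRS02},
and the linear functionals constructed by \citet[\S5]{LMS01} are gauges.
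For a map of the form $\br{y}{\cdot}$, the formula in the proof of the
lemma amounts to an identity found by \citet{CGQ} while proving their
Proposition~27. The separating pair is also theirs. Our contribution is
the observation that this uniqueness property, used once on each side of
the bracket, is the whole proof.

\section{Preliminaries}\label{sec-prelim}

We keep the terminology of \citet{CGQ}.

\subsection{Complete Semimodules and Projectors}

A \new{complete idempotent semiring} is a complete lattice $\sK$ with an
associative product, which has a unit $e$ and preserves arbitrary sups in
each variable. The sum of two elements is their sup. A \new{complete
right semimodule} is a complete lattice $X$ with a right action
$(x,\lambda)\mapsto x\lambda$ of the multiplicative monoid of $\sK$,
which preserves arbitrary sups in each variable. Left semimodules are
defined symmetrically.

A \new{complete subsemimodule} of $X$ is a subset $V$ stable under the
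action and under arbitrary sups. For $x\in X$, the \new{projection}
$P_V(x)=\bigvee\set{v\in V}{v\leq x}$ lies in $V$ and below $x$.
Therefore,
\begin{subequations}
\begin{align}
v\leq x&\iff v\leq P_V(x)\;,\qquad\forall v\in V\;,\label{e-pa}\\
x\in V&\iff x=P_V(x)\iff x\leq P_V(x)\;.\label{e-pb}
\end{align}
\end{subequations}

\subsection{Predual Pairs and Reflexive Semirings}

A \new{predual pair} $(Y,X)$ consists of a complete left semimodule $Y$,
a complete right semimodule $X$, and a bracket $Y\times X\to\sK$ which
preserves arbitrary sups in each variable and satisfies
$\br{\lambda y}{x\mu}=\lambda\br{y}{x}\mu$. We say that $Y$
\new{separates} $X$ if $\br{\cdot}{x}=\br{\cdot}{x'}$ implies $x=x'$.

Fix $\varphi\in\sK$. The \new{conjugates} of $x\in X$ and $y\in Y$ are
\[
\ld{x}=\bigvee\set{t\in Y}{\br{t}{x}\leq\varphi}\;,\qquad
\rd{y}=\bigvee\set{u\in X}{\br{y}{u}\leq\varphi}\;.
\]
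Since the bracket preserves sups, both sups are attained, so that
\begin{equation}\label{e-galois}
y\leq\ld{x}\iff\br{y}{x}\leq\varphi\iff x\leq\rd{y}\;.
\end{equation}
A vector $x$ is \new{closed} if $x=\rd{y}$ for some $y\in Y$. In this
case,
\begin{equation}\label{e-closed}
\br{\ld{x}}{u}\leq\varphi\iff u\leq x\;,\qquad\forall u\in X\;.
\end{equation}
Indeed, $y\leq\ld{x}$ by~\eqref{e-galois}, so the left-hand side gives
$\br{y}{u}\leq\varphi$, that is, $u\leq\rd{y}=x$. The converse holds
because $\br{\ld{x}}{x}\leq\varphi$.

Taking $X=Y=\sK$, with the product as bracket, defines the conjugates of
a scalar:
\[
\ld{a}=\bigvee\set{\lambda\in\sK}{\lambda a\leq\varphi}\;,\qquad
\rd{a}=\bigvee\set{\lambda\in\sK}{a\lambda\leq\varphi}\;.
\]
The semiring $\sK$ is \new{left reflexive} if $\ld{(\rd{a})}=a$ for all
$a$, \new{right reflexive} if $\rd{(\ld{a})}=a$ for all $a$, and
\new{reflexive} if both hold. For instance, $\rmaxb$ is reflexive for
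$\varphi=0$, both conjugates of $a$ being $-a$.

\section{Unit Balls and the Geometric Hahn-Banach Theorem}\label{sec-main}

\subsection{Homogeneous Maps}

A map $f$ from a right (resp.\ left) semimodule $S$ to $\sK$ is
\new{homogeneous} if $f(s\lambda)=f(s)\lambda$ (resp.\
$f(\lambda s)=\lambda f(s)$) for all $s\in S$ and $\lambda\in\sK$. Its
\new{unit ball} is
\[
B(f)=\set{s\in S}{f(s)\leq\varphi}\;.
\]

\begin{lem}[Gauge Lemma]\label{l-gauge}
If $\sK$ is left (resp.\ right) reflexive, a homogeneous map on a right
(resp.\ left) semimodule is determined by its unit ball.
\end{lem}

\begin{proof}
In the first case, $f(s)=\ld{(\rd{f(s)})}$, and
\[
\rd{f(s)}=\bigvee\set{\lambda}{f(s)\lambda\leq\varphi}
=\bigvee\set{\lambda}{s\lambda\in B(f)}\;.
\]
In the second case, $f(s)=\rd{(\ld{f(s)})}$, and
$\ld{f(s)}=\bigvee\set{\lambda}{\lambda s\in B(f)}$.
\end{proof}

\subsection{Closed Vectors and Separation}

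Let $(Y,X)$ be a predual pair. We apply the lemma first on $Y$, and then
on a subsemimodule of $X$.

\begin{prop}\label{p-closed}
If $\sK$ is right reflexive and $Y$ separates $X$, then every $x\in X$ is
closed.
\end{prop}

\begin{proof}
Let $\bar x=\rd{(\ld{x})}$. If $\br{y}{x}\leq\varphi$, then
$y\leq\ld{x}$, so $\br{y}{\bar x}\leq\br{\ld{x}}{\bar x}\leq\varphi$.
Conversely, $\br{y}{\bar x}\leq\varphi$ implies $\br{y}{x}\leq\varphi$,
since $x\leq\bar x$ by~\eqref{e-galois}. Thus the maps $\br{\cdot}{x}$
and $\br{\cdot}{\bar x}$ have the same unit ball. They are equal by
Lemma~\ref{l-gauge}, and $x=\bar x$ because $Y$ separates $X$.
\end{proof}

\begin{thm}[Hahn-Banach Theorem, Geometric Form]\label{t-hb}
Let $\sK$ be left reflexive, let $V$ be a complete subsemimodule of $X$,
and let $x\in X$. Assume that $x$ and $P_V(x)$ are closed, as is the case
when $x$ and all the elements of $V$ are closed. Then,
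\begin{subequations}\label{e-hb}
\begin{gather}
\br{\ld{P_V(x)}}{v}=\br{\ld{x}}{v}\;,\qquad\forall v\in V\;,
\label{e-hba}\\
\br{\ld{P_V(x)}}{x}=\br{\ld{x}}{x}\iff x\in V\;.\label{e-hbb}
\end{gather}
\end{subequations}
\end{thm}

\begin{proof}
Let $f=\br{\ld{x}}{\cdot}$ and $g=\br{\ld{P_V(x)}}{\cdot}$.
By~\eqref{e-closed},
\[
B(f)=\set{u\in X}{u\leq x}\;,\qquad B(g)=\set{u\in X}{u\leq P_V(x)}\;.
\]
By~\eqref{e-pa}, the restrictions of $f$ and $g$ to $V$ have the same
unit ball, so they are equal by Lemma~\ref{l-gauge}. In particular,
$f(x)=g(x)$ if $x\in V$. If $x\notin V$, then $x$ belongs to $B(f)$ but,
by~\eqref{e-pb}, not to $B(g)$, so $f(x)\neq g(x)$.
\end{proof}

Proposition~\ref{p-closed} removes the closedness assumption.

\begin{cor}\label{c-hb}
If $\sK$ is reflexive and $Y$ separates $X$, then~\eqref{e-hb} holds for
every complete subsemimodule $V\subset X$ and every $x\in X$.\qed
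\end{cor}

This completes the proof of Theorem~34 and Corollary~35 of \citet{CGQ}.
The rest of the paper consists of illustrations and complements.

\begin{exmp}
Take $X=Y=\rmaxb^3$, $\br{y}{u}=\max_i(y_i+u_i)$ and $\varphi=0$. As in
\citet[\S3.4]{CGQ}, let $V$ be generated by $(0,0,0)$, $(1,3,0)$ and
$(3,4,0)$, and let $x=(-1,0,0)$, so that $P_V(x)=(-1,0,-1)$. The two unit
balls are the lower orthants with apexes $x$ and $P_V(x)$, and their
gauges are
\[
f(u)=\max(u_1+1,u_2,u_3)\;,\qquad g(u)=\max(u_1+1,u_2,u_3+1)\;.
\]
A point of $V$ sliding along the direction $(1,1,1)$ stays in $V$, so it
enters both orthants at the same moment. Accordingly, both forms take the
values $1,3,4$ on the three generators, whereas $f(x)=0$ and $g(x)=1$.
\end{exmp}

\begin{rem}
\citet{CGQ} also define brackets with values in a complete bisemimodule
$Z$, with $\varphi\in Z$. Their Theorem~34 concerns the case $Z=\sK$, and
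reflexivity of $\sK$ alone would not suffice for other choices of $Z$.
Indeed, view $X=Y=Z=\rmaxb$ as semimodules over the Boolean semiring
$\B$, with the max-plus product as bracket and $\varphi=0$. All vectors
are closed, but~\eqref{e-hba} fails for $V=\{-\infty,0\}$, $x=1$ and
$v=0$. The proofs above do apply to any $Z$, if left and right
reflexivity are replaced, respectively, by the injectivity on $Z$ of
$a\mapsto\bigvee\set{\lambda\in\sK}{a\lambda\leq\varphi}$ and of
$a\mapsto\bigvee\set{\lambda\in\sK}{\lambda a\leq\varphi}$. This
injectivity is all that Lemma~\ref{l-gauge} uses.
\end{rem}

\section{Universal Separation and Linear Forms}

We finally recover the nonlinear and the analytic versions of the
Hahn-Banach theorem. For $u,x$ in a complete right semimodule $X$, let
$u\lres x=\bigvee\set{\lambda\in\sK}{u\lambda\leq x}$. The action
preserves sups, so
\begin{equation}\label{e-res}
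\lambda\leq u\lres x\iff u\lambda\leq x\;.
\end{equation}

\subsection{Separation over an Arbitrary Semiring}

The next result is Theorem~8 of \citet{CGQ}. It needs no reflexivity, and
it too can be read off from~\eqref{e-pa} and~\eqref{e-pb}.

\begin{thm}[Universal Separation Theorem]
Let $V$ be a complete subsemimodule of $X$, and let $x\in X$. Then
$v\lres P_V(x)=v\lres x$ for all $v\in V$, and $x\lres P_V(x)=x\lres x$
if, and only if, $x\in V$.
\end{thm}

\begin{proof}
For $v\in V$, we have $v\lambda\in V$, so by~\eqref{e-pa} the scalars
$v\lres P_V(x)$ and $v\lres x$ are sups of the same set. This covers
$v=x$ when $x\in V$. Conversely, if $x\lres P_V(x)=x\lres x$, then
$e\leq x\lres P_V(x)$, so $x\leq P_V(x)$ by~\eqref{e-res}, and $x\in V$
by~\eqref{e-pb}.
\end{proof}

\subsection{Application: Representation and Extension of Linear Forms}

A \new{continuous linear form} is a homogeneous map to $\sK$ which
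preserves arbitrary sups. With pointwise sups and left multiplication by
scalars, the continuous linear forms on $X$ make up a complete left
semimodule $X'$, and $(X',X)$ is a predual pair for the evaluation
bracket. The following statement gathers Theorem~36 and Corollaries~37,
39 and~40 of \citet{CGQ}, which extend results of \citet{LMS01}.

\begin{thm}[Representation and Extension]
Let $\sK$ be reflexive. For $x,u\in X$, set $g_x(u)=\ld{(u\lres x)}$.
\begin{enumerate}
\item The map $g_x$ belongs to $X'$, and $B(g_x)=\set{u\in X}{u\leq x}$.
\item Every continuous linear form $f$ on a complete subsemimodule
$V\subset X$ is the restriction of $g_x$ for a unique $x\in V$, namely
$x=\bigvee B(f)$.
\item $X'$ separates $X$, and $g_x=\ld{x}$ in the pair $(X',X)$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Right reflexivity gives $\rd{g_x(u)}=u\lres x$. By~\eqref{e-galois}
and~\eqref{e-res}, this means that
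\[
g_x(u)\lambda\leq\varphi\iff u\lambda\leq x\;.
\]
Taking $\lambda=e$ identifies $B(g_x)$. Now let $u=\bigvee_i u_i\mu_i$
and $a=\bigvee_i g_x(u_i)\mu_i$, for arbitrary families $u_i\in X$ and
$\mu_i\in\sK$. Then
\[
g_x(u)\lambda\leq\varphi\iff(\forall i,\ u_i\mu_i\lambda\leq x)
\iff a\lambda\leq\varphi\;.
\]
Thus $\rd{g_x(u)}=\rd{a}$, and $g_x(u)=a$ by left reflexivity. Hence
$g_x\in X'$.

(2) Let $x=\bigvee B(f)\in V$. Since $f$ preserves sups,
$B(f)=\set{v\in V}{v\leq x}$. This is the unit ball of the restriction of
$g_x$ to $V$, which therefore equals $f$ by Lemma~\ref{l-gauge}. By (1),
any $x\in V$ representing $f$ is the greatest element of $B(f)$, whence
uniqueness.

(3) If all the elements of $X'$ agree at $x$ and $x'$, then
$g_x(x')=g_x(x)\leq\varphi$, so $x'\leq x$, and symmetrically
$x\leq x'$. Finally, $x=\rd{(g_x)}$ by (1), so $x$ is closed.
By~\eqref{e-closed}, $\ld{x}$ and $g_x$ have the same unit ball, and
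Lemma~\ref{l-gauge} shows that they are equal.
\end{proof}

In particular, Corollary~\ref{c-hb} applies to every complete semimodule
over a reflexive semiring, with $Y=X'$.

\end{document}
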